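# Measurement to Error Stability Guarantees Finite-Order Linear Observers Exactly in $\ell^p$: Symmetric Norms and Discrete-Time Linear Parameter-Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurement to error stability (MES) was proposed by Ingalls, Sontag and Wang as a notion of partial detectability. It bounds an error output by a decaying transient and the size of a measurement output, and leaves the rest of the state free. Each way of sizing signals gives a version of the property. For each version one may ask whether the error can be reconstructed by an observer of finite order.

This paper answers the question for discrete-time linear systems whose coefficients depend on a measured input, drawn from a prescribed set of sequences, and for all symmetric norms on the disturbance and the measurement. Every MES system has a finite-order linear observer, with gains depending causally on the input, if and only if both norms are equivalent to the same $\ell^p$ norm, $1\le p\le\infty$. In that case order $5n^2$ suffices in dimension $n$. In every other case, including peak-bounded disturbances with finite-energy measurement noise, some four-dimensional MES system has no such observer of any order, and no continuous finite-dimensional nonlinear observer.

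## 1 Introduction

The theory of input to state stability [18] describes detectability by estimates, in which hidden variables are bounded in terms of visible ones. When the hidden variable is the whole state, one obtains input-output to state stability [13]. Ingalls, Sontag and Wang [12] considered systems with two outputs and asked only that one, the error, be bounded in terms of the other, the measurement. They called this *measurement to error stability* (MES); see [11] for the version with inputs. These definitions use the supremum norm, but integral and mixed estimates are also a standard part of the theory [2, 10].

For linear time-invariant systems, detectability matters because it is equivalent to the existence of an observer. One would like the same justification for MES. Muntwiler, Köhler and Zeilinger [15] showed that an incremental, time-discounted form of partial detectability is equivalent to the existence of a stable estimator. Their estimator keeps the entire measurement record, and they leave reduced-order designs open. We ask when the record can be replaced by finitely many states.

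The question is already difficult for linear systems whose coefficients are revealed as time goes on. If the whole state is uniformly detectable, the classical theory [1] applies, and old data are forgotten exponentially. Under MES there may be no forgetting, and small losses made at successive steps can accumulate. For energy bounds the least squares recursion makes no losses [4]. For peak bounds there are recursive outer approximations [4, 16], and filters of bounded complexity for time-invariant systems [5, 9]. We know of no published result that identifies the norms for which partial detectability guarantees finite order.

We identify them among all symmetric norms, that is, norms that depend on the magnitudes a signal takes and not on when it takes them. Working in discrete time, and with linear observers whose gains do not anticipate the input, we show that the guarantee holds exactly when disturbance and measurement are sized in the same $\ell^p$ norm, up to equivalence. So it holds for the supremum norm used in [12]. It fails for mixed peak and energy bounds, and for the Orlicz norm of any convex $\mathcal K_\infty$ integrand that is not comparable to a power near zero. In these cases a linear estimator still exists, but its memory must grow.

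Several ideas in the proof come from other subjects. The doubling argument in Lemma 6.4 adapts Chan's streaming algorithm for convex hulls [7]; see [8] for recent streaming results on static $\ell^p$ problems. The induction on dimension was suggested by Simon's factorization forests [17]. Characterizations of $\ell^p$ by self-similarity go back to Bohnenblust [6] and Zippin [19], and Lemma 6.8 is the tensor power argument of Aubrun and Nechita [3], with constants allowed.

## 2 Basic Definitions and Notations

We consider systems

$$x_t=A(u_t)x_{t-1}+B(u_t)d_t,\qquad w_t=G(u_t)x_t,\qquad y_t=Hx_t \tag{1}$$

with $t=1,2,\dots$ and $x_t\in\mathbb R^n$. Here $y$ is the error, $w$ is the measurement, and $d$ is an unknown disturbance. The input $u$ takes values in a subset of a Euclidean space and is known as it occurs. It belongs to a prescribed set $\mathcal U$ of *admissible* sequences, which is part of the system. Euclidean norms are written $|\cdot|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meanings.

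**Definition 2.1** A norm on the finitely supported real sequences is *symmetric* if it is unchanged by permutations and sign changes of the entries. Two such norms are *equivalent* if their ratio is bounded above and below by positive constants.

A symmetric norm is monotone in the absolute values of the entries. Its dual norm, marked by a star, is also symmetric.

We fix symmetric norms $\|\cdot\|_{\mathcal D}$ and $\|\cdot\|_{\mathcal E}$, scaled to equal one on $(1,0,0,\dots)$. For vector signals $d$ and $e$ we put

$$\|(d,e)\|_t:=\max\big\{\|(|d_1|,\dots,|d_t|)\|_{\mathcal D},\ \|(|e_1|,\dots,|e_t|)\|_{\mathcal E}\big\}.$$

We use three classical facts.

- (John) Every normed space of dimension $k$ has a Euclidean norm $q$ with $q\le\|\cdot\|\le\sqrt k\,q$.
- (Auerbach) Every such space has a basis of unit vectors whose coordinate functionals have norm one.
- (Borsuk–Ulam) A continuous map from the boundary of $[-1,1]^{N+1}$ to $\mathbb R^N$ takes the same value at some pair of points $\pm\tau$.

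A *gauge* on a finite-dimensional space is a function that is a seminorm on a subspace, its *domain*, and equals $+\infty$ elsewhere. Minimizing a gauge over some of its variables gives a gauge, and the minimum is attained.

**Lemma 2.2** Let $\rho$ be a gauge on a space $Y$ of dimension at most $k$, and let $S$ be a subspace. There is a linear projection $\Pi$ of $Y$ onto $S$ with $\rho(\Pi z)\le\sqrt k\,\rho(z)$ for all $z$.

*Proof.* On the domain $Y_0$, John's theorem gives a Euclidean seminorm $q$ with $q\le\rho\le\sqrt k\,q$. Take a $q$-orthogonal projection of $Y_0$ onto $S\cap Y_0$. Extend it to $Y_0+S$ by the identity on $S$, and then to $Y$ by zero on a complement. ∎

## 3 Stability and Detectability Properties

**Definition 3.1** The system (1) is *measurement to error stable* (MES) for the norms $\mathcal D,\mathcal E$ if there exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that

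$$|y_t|\le\max\{\beta(|x_0|,t),\ \gamma(\|(d,w)\|_t)\}$$

for all $u\in\mathcal U$, all $x_0$ and $d$, and all $t\ge0$.

For supremum norms this is the discrete-time form of the property in [11, 12].

**Definition 3.2** An *estimator* computes $\hat y_t$ from $u_1,\dots,u_t$ and the noisy measurements $\tilde w_s=w_s+e_s$, $s\le t$. It is *stable* if there exist $\hat\beta\in\mathcal{KL}$ and $\hat\gamma\in\mathcal K$ such that

$$|y_t-\hat y_t|\le\max\{\hat\beta(|x_0|,t),\ \hat\gamma(\|(d,e)\|_t)\} \tag{2}$$

for all $u\in\mathcal U$, all $x_0$, $d$ and $e$, and all $t\ge0$.

## 4 Observers

We consider two ways of restricting the memory of an estimator.

**Definition 4.1** A *linear observer of order $N$* is a stable estimator of the form

$$\zeta_t=F_t\zeta_{t-1}+K_t\tilde w_t,\qquad \hat y_t=\hat H_t\zeta_t,\qquad \zeta_0=0\in\mathbb R^N,$$

where the matrices $F_t,K_t,\hat H_t$ are arbitrary functions of $t$ and $u_1,\dots,u_t$.

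**Definition 4.2** A *continuous observer of order $N$* is a stable estimator of the form

$$\zeta_t=\Psi_t(\zeta_{t-1},u_t,\tilde w_t),\qquad \hat y_t=h_t(\zeta_t),$$

where $\zeta_0\in\mathbb R^N$ is fixed, each $\Psi_t$ is continuous, and the maps $h_t$ are arbitrary.

The main result is as follows.

**Theorem 1** *Let $\mathcal D$ and $\mathcal E$ be symmetric norms. The following are equivalent.*

1. *There is a $p\in[1,\infty]$ such that both norms are equivalent to the $\ell^p$ norm.*
2. *Every system (1) that is MES for $\mathcal D,\mathcal E$ has a linear observer of finite order.*
3. *Every system (1) that is MES for $\mathcal D,\mathcal E$ has a linear observer of order at most $5n^2$.*

*If these conditions fail, there is a system (1) with $n=4$ and scalar $d,w,y$ that is MES for $\mathcal D,\mathcal E$ and has neither a linear nor a continuous observer of any finite order.*

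Clearly statement 3 implies statement 2. The rest is proved in Section 6.

For a convex $\psi\in\mathcal K_\infty$, the norm that corresponds to an integral estimate with integrand $\psi$ is the Orlicz norm $\|c\|_\psi=\inf\{r>0:\sum_k\psi(|c_k|/r)\le1\}$.

**Corollary 4.3** *Consider systems of the form (1).*

1. *If $\mathcal D=\mathcal E=\ell^p$, a system is MES if and only if it has a linear observer of order at most $5n^2$. One can take $\hat\gamma(r)=C_n\gamma(1)r$, where $C_n$ depends only on $n$.*
2. *If $\mathcal D=\ell^p$ and $\mathcal E=\ell^q$, every MES system has a finite-order linear observer if and only if $p=q$.*
3. *If both norms are $\|\cdot\|_\psi$, every MES system has a finite-order linear observer if and only if, for some finite $p$, the ratio $\psi(s)/s^p$ is bounded above and below by positive constants near zero.*

*Proof.* The first statement follows from Lemma 5.2 and Section 6.1. The second is immediate from Theorem 1. For the third, a sequence of $T$ ones has Orlicz norm $1/\psi^{-1}(1/T)$, which is unbounded in $T$. Equivalence with $\ell^p$ therefore forces $p<\infty$, and makes $\psi^{-1}(s)$ comparable to $s^{1/p}$ near zero. The converse follows from the definition of the norm. ∎

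## 5 Relationships between Notions

We first check that, when memory is unrestricted, MES is the right condition for every pair of norms.

**Lemma 5.1** If (1) is MES, there is a nondecreasing positive sequence $R_t\to\infty$ such that all trajectories with admissible inputs satisfy

$$|y_t|\le\gamma(1)\max\{|x_0|/R_t,\ \|(d,w)\|_t\}. \tag{3}$$

*Proof.* Let $R_t$ be the largest $R\le t+1$ with $\beta(R,t)\le\gamma(1)$. If the maximum in (3) is at most one, then $|y_t|\le\gamma(1)$. Scalar multiples of trajectories are trajectories, so (3) follows. ∎

The next lemma is the usual argument of optimal recovery [14].

**Lemma 5.2** The system (1) is MES if and only if it has a stable estimator. The estimator can be taken linear in $\tilde w$.

*Proof.* Applied to the zero trajectory, (2) shows that a stable estimator returns zero when $\tilde w=0$. Taking $e=-w$ in (2) then gives MES.

Conversely, fix $t$ and $u_1,\dots,u_t$. By (3), each component of $y_t$ is a linear functional of $(x_0/R_t,d,w)$ of norm at most $\gamma(1)$. Extend it, with the same norm, to a functional $f$ on all triples. The estimate $f(0,0,\tilde w)$ has error $f(x_0/R_t,d,-e)$, which gives (2). ∎

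Two examples indicate why finite order is harder to achieve.

**Example 5.3** Let $x_t=x_{t-1}\in\mathbb R$, $y_t=x_t$ and $w_t=x_t/\sqrt t$. This system is MES for supremum norms. With $e\equiv1$, the least squares estimate has error $\sum_{s\le t}s^{-1/2}\big/\sum_{s\le t}s^{-1}$, which tends to infinity. So the observer that works for $\ell^2$ need not work for $\ell^\infty$.

**Example 5.4** Let $\mathcal D=\ell^\infty$, $\mathcal E=\ell^2$ and $L>1$. Suppose that sensor $j$ reports an unknown number $v$ as $v+L^{-j}d+L^je$. If the mean of $T$ unknown numbers is estimated by averaging this sensor's reports, the worst error under unit noise is $L^{-j}+L^j/\sqrt T$. Sensor $j$ is the best one when $T=L^{4j}$.

Thus the report that should be kept depends on the weight that $v$ will later receive. If the weight is announced after the reports, there are more candidates than a fixed memory can hold. Section 6.2 makes this precise.

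## 6 Proof of Theorem 1

### 6.1 Sufficiency

We prove that statement 1 implies statement 3. Passing to equivalent norms changes only the gains, so assume $\mathcal D=\mathcal E=\ell^p$.

Write $a\oplus b$ and $\bigoplus_s a_s$ for the $\ell^p$ norm of a list of nonnegative numbers. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $n$. All state spaces $X,X',X_t,\dots$ below have dimension at most $n$.

**Definition 6.1** A *stage* from $X$ to $X'$ is a gauge $\rho$ on $X\times X'$. The *product* of consecutive stages is

$$(\rho*\sigma)(x,x'')=\min_{x'}\ \rho(x,x')\oplus\sigma(x',x'').$$

A *datum* for $\rho$ is a point $c\in X\times X'$. The *misfit* of a pair $(x,x')$ is $\rho((x,x')-c)$.

The product is associative and monotone, and $(\lambda\rho)*(\lambda\sigma)=\lambda(\rho*\sigma)$ for $\lambda>0$. Its identity $\iota$ is zero on the diagonal and infinite elsewhere.

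A *filter of order $N$* reads stages $\rho_t$ from $X_{t-1}$ to $X_t$, together with data $c_t$. It is a recursion as in Definition 4.1, driven by $c_t$, whose matrices depend only on $\rho_1,\dots,\rho_t$.

**Proposition 6.2** There is a filter of order at most $\frac52n(n+1)$ whose output $\hat c_t\in X_0\times X_t$ satisfies

$$(\rho_1*\cdots*\rho_t)\big((x_0,x_t)-\hat c_t\big)\ \lesssim\ r:=\bigoplus_{s\le t}\rho_s\big((x_{s-1},x_s)-c_s\big) \tag{4}$$

for all $t$, all stages, all data and all points $x_s\in X_s$.

We begin with the case of two stages.

**Lemma 6.3** Data $c,c'$ for consecutive stages $\rho,\sigma$ can be *merged*, by a linear map depending only on the stages, into a datum $c''$ such that for all $x,x',x''$,

$$(\rho*\sigma)((x,x'')-c'')\le2\sqrt n\,\big[\rho((x,x')-c)\oplus\sigma((x',x'')-c')\big].$$

*Proof.* Apply Lemma 2.2 to the gauge $\rho\oplus\sigma$ on $X\times X'\times X'\times X''$ and the subspace on which the middle components agree. Let $c''$ consist of the outer components of $\Pi(c,c')$. The estimate follows because $\Pi$ fixes $(x,x',x',x'')$. ∎

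Merging at every step would give a constant exponential in $t$. The following lemmas allow us to keep the depth of nested merges bounded. The first treats a state that does not move.

**Lemma 6.4** Let $\dim X=k\le n$. There is a filter of order $2k$ that reads finite seminorms $P_s$ on $X$ and points $a_s\in X$, has matrices depending only on the seminorms read so far, and returns $\hat a$ with

$$\bigoplus_sP_s(x-\hat a)\lesssim\bigoplus_sP_s(x-a_s)\qquad\forall x\in X.$$

*Proof.* By Auerbach's lemma, each $P_s$ is comparable to the $\ell^p$ norm of at most $k$ linear functionals. It therefore suffices to read functionals $f_s$ and numbers $c_s$, and to achieve

$$\bigoplus_s|f_s(x-\hat a)|\lesssim r:=\bigoplus_s|f_s(x)-c_s|.$$

We use induction on $k$, the case $k=0$ being trivial.

Fix $v\ne0$ and a functional $g_0$ with $g_0(v)=1$. Put $\hat g_0=m_0=0$. Divide the indices into consecutive *epochs* $I_1,I_2,\dots$, closing $I_j$ at the first index for which

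$$m_j:=\bigoplus_{s\in I_j}|f_s(v)|>2m_{j-1}.$$

At that moment form $g_j=\sum_{I_j}\lambda_sf_s$ and $\hat g_j=\sum_{I_j}\lambda_sc_s$. For $p<\infty$ take $\lambda_s=\operatorname{sgn}(f_s(v))|f_s(v)|^{p-1}/m_j^p$. For $p=\infty$ take $\lambda_s=1/f_s(v)$ at the closing index and zero elsewhere. Then $g_j(v)=1$, and Hölder's inequality gives

$$m_j|g_j(x)-\hat g_j|\le r_j:=\bigoplus_{s\in I_j}|f_s(x)-c_s|. \tag{5}$$

This also holds for $j=0$, with $r_0=0$. Two states suffice to hold the latest $\hat g_j$ and the unnormalized running sum for the next one.

Let $j(s)$ be the number of epochs closed up to and including index $s$. The closing rule gives

$$\bigoplus_{s:\,j(s)=j}|f_s(v)|\le3m_j. \tag{6}$$

At index $s$, pass to the filter for $X/\mathbb Rv$ the pair

$$\big(f_s-f_s(v)g_{j(s)},\ \ c_s-f_s(v)\hat g_{j(s)}\big).$$

When epoch $j$ closes, also pass it the pair $m_{j-1}(g_{j-1}-g_j,\ \hat g_{j-1}-\hat g_j)$. All these functionals vanish on $v$. By (5) and (6), the misfit of $x$ is at most $4r$ for the pairs of the first kind, and at most $2r$ for those of the second.

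Let $J$ be the number of closed epochs. Lift the output of the quotient filter to the point $\hat a$ with $g_J(\hat a)=\hat g_J$, and put $z=x-\hat a$. Let $D$ be the $\ell^p$ norm of the values at $z$ of all the functionals passed on. By induction, $D\lesssim r$.

Put $\Gamma=\bigoplus_{j\le J}m_j|g_j(z)|$. Its last term is at most $r$ by (5), and the others satisfy

$$m_{j-1}|g_{j-1}(z)|\le\tfrac12m_j|g_j(z)|+m_{j-1}|(g_{j-1}-g_j)(z)|.$$

Hence $\Gamma\le r+\Gamma/2+D$. Finally, (6) gives $\bigoplus_s|f_s(z)|\le D+3\Gamma\lesssim r$. ∎

Now let $n\ge1$. Let $\varepsilon>0$ be a small number, to be chosen depending only on $n$, and put $M=(2+1/\varepsilon)^2$. The hidden constants in Lemmas 6.6 and 6.7 do not depend on $\varepsilon$.

Call a stage $\rho$ *thin* if

$$\alpha*\omega\le\rho\le M(\alpha*\omega) \tag{7}$$

for stages $\alpha,\omega$ whose intermediate space has dimension less than $n$. A product with a thin factor is thin.

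**Lemma 6.5** Suppose that $\rho*\sigma$ is not thin, and put $\mu(x')=\min_{x,x''}\rho(x,x')\oplus\sigma(x',x'')$. Then for all $v$,

$$\mu(v)\le\varepsilon\rho(0,v)\qquad\text{and}\qquad\mu(v)\le\varepsilon\sigma(v,0).$$

*Proof.* By symmetry it suffices to prove the first inequality. If it fails, scale $v$ so that $\mu(v)\ge1\ge\varepsilon\rho(0,v)$. There is a functional $f$ with $f(v)=1$ and $|f|\le\mu$. Let $W=\ker f$, and for $z\in W$ put

$$\alpha(x,z)=\rho(x,z),\qquad \omega(z,x'')=\min_{h\in\mathbb R}\ |h|\oplus\sigma(z+hv,x'').$$

Write $x'=z+hv$, where $h=f(x')$ and $z\in W$. Each of $\rho(x,x')$ and $\rho(x,z)$ exceeds the other by at most $|h|/\varepsilon$. Also $|h|\le\rho(x,x')\oplus\sigma(x',x'')$. Therefore

$$\alpha*\omega\le(2+1/\varepsilon)(\rho*\sigma),\qquad \rho*\sigma\le(1+1/\varepsilon)(\alpha*\omega).$$

Dividing $\alpha$ and $\omega$ by $2+1/\varepsilon$ shows that $\rho*\sigma$ is thin, a contradiction. ∎

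A stage that is not thin is close to an invertible map.

**Lemma 6.6** If a stage $\rho$ from $X$ to $X'$ is not thin, there are an isomorphism $\Phi:X\to X'$, a finite seminorm $P$ and a gauge $Q\ge P$ on $X$ such that

$$\rho(x,\Phi(x+z))\asymp P(x)+Q(z).$$

*Proof.* Put $P(x)=\min_{x'}\rho(x,x')$. The stage factors exactly through $X$, through $X'$, and through the domain of $P$. It also factors through $X/\mathbb Rv$ whenever $\rho(v,0)=0$. Hence both spaces have dimension $n$, $P$ is finite, and $\rho(v,0)>0$ for $v\ne0$. Lemma 6.5, applied to $\iota*\rho$, gives $P(v)\le\varepsilon\rho(v,0)$.

Let $k=\sqrt{2n}$, and require $\varepsilon(1+k)\le\frac12$. Lemma 2.2 gives a projection onto $\{0\}\times X'$, which has the form $(x,x')\mapsto(0,x'-\Phi x)$. Thus

$$\rho(0,x'-\Phi x)\le k\rho(x,x'),\qquad \rho(x,\Phi x)\le(1+k)P(x).$$

If $\Phi v=0$, then $\rho(v,0)$ is finite and at most $\frac12\rho(v,0)$, so $v=0$. Thus $\Phi$ is invertible.

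With $Q(z)=\rho(0,\Phi z)$ we have

$$\max\{P(x),Q(z)/k\}\le\rho(x,\Phi(x+z))\le(1+k)P(x)+Q(z).$$

Finally, $P(v)\le\varepsilon\rho(v,0)\le\frac12P(v)+\varepsilon Q(v)$, so $P\le Q$. ∎

**Lemma 6.7** There is a filter of order $3n$ that satisfies (4) as long as $\rho_1*\cdots*\rho_t$ is not thin.

*Proof.* Suppose the product is not thin. Then no factor and no initial product is thin. Use the isomorphisms of Lemma 6.6 to identify every $X_s$ with $X_0$. In these coordinates $\rho_s(x,x+z)\asymp P_s(x)+Q_s(z)$ and $P_s\le Q_s$. Put

$$P=\bigoplus_{s\le t}P_s,\qquad Q(z)=\min\Big\{\bigoplus_{s\le t}Q_s(z_s):\ \sum_{s\le t}z_s=z\Big\}.$$

Let $(b^i)$ be an Auerbach basis of $X_0/\ker P$. If $P(v)\le q$, then $P_s(v)\le q\sum_iP_s(b^i)$. Consequently

$$P(v_s)\le q\ \text{ for all }s\quad\Longrightarrow\quad\bigoplus_sP_s(v_s)\le nq. \tag{8}$$

We claim that

$$P\le Q\qquad\text{and}\qquad(\rho_1*\cdots*\rho_t)(x,x+z)\asymp P(x)+Q(z). \tag{9}$$

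The first assertion implies the second, with constants independent of $t$. Indeed, take a path $x_0,\dots,x_t$ with increments $z_s$, and let $q=\bigoplus_sQ_s(z_s)$. Then $P(x_s-x_0)\le Q(x_s-x_0)\le q$. By (8), $\bigoplus_sP_s(x_{s-1})$ differs from $P(x_0)$ by at most $nq$. So $\bigoplus_s\rho_s(x_{s-1},x_s)\asymp P(x_0)+q$, and it remains to minimize over paths with given endpoints.

We prove the first assertion by induction, the case $t=1$ being Lemma 6.6. Let $\rho',P',Q'$ refer to the first $t-1$ stages, and apply Lemma 6.5 to $\rho'*\rho_t$. Since

$$P'(x')\le P'(x)+Q'(x'-x)\lesssim\rho'(x,x'),\qquad P_t(x')\lesssim\rho_t(x',x''),$$

we have $P\lesssim\mu$. Moreover $\rho'(0,v)\lesssim Q'(v)$ and $\rho_t(v,0)\lesssim Q_t(v)$. Thus $P\lesssim\varepsilon Q'$ and $P\lesssim\varepsilon Q_t$. The triangle inequality for $P$ gives $P\lesssim\varepsilon Q$. We now fix $\varepsilon$ small enough that this implies $P\le Q$, which proves (9).

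To define the filter, write $c_s=(a_s,a_s+b_s)$ and store $\bar b_s=b_1+\dots+b_s$. Run the filter of Lemma 6.4 on the seminorms $P_s$ and the points $a_s-\bar b_{s-1}$. Let $\hat a$ be its output.

Given $x_0,\dots,x_t$ with total misfit $r$, put $v_s=x_s-x_0-\bar b_s$. Then $P(v_s)\le Q(v_s)\lesssim r$. Since

$$x_0-(a_s-\bar b_{s-1})=(x_{s-1}-a_s)-v_{s-1},$$

(8) and Lemma 6.4 give $P(x_0-\hat a)\lesssim r$. By (9), the output $\hat c_t=(\hat a,\hat a+\bar b_t)$ has misfit comparable to $P(x_0-\hat a)+Q(v_t)\lesssim r$. ∎

*Proof.* (Proposition 6.2)

We use induction on $n$, the case $n=0$ being trivial. Divide the stages into consecutive *blocks*, closing a block at the first stage that makes its product thin. Process the open block by Lemma 6.7, starting afresh with each block.

When block $j$ closes, merge the previous output for that block, if there is one, with the datum of the closing stage. This gives a datum $(c_j^-,c_j^+)$ for the product of the block. Choose $\alpha_j,\omega_j$ for this product as in (7), with intermediate space $W_j$. Give them the data $(c_j^-,0)$ and $(0,c_j^+)$.

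For $j\ge2$, merge the data of $\omega_{j-1}$ and $\alpha_j$. Pass the result, with the stage $\omega_{j-1}*\alpha_j$ from $W_{j-1}$ to $W_j$, to the filter for dimension $n-1$.

When $J$ blocks have closed, produce $\hat c_t$ by merging four data, omitting any that are absent: the datum of $\alpha_1$, the output of the lower-dimensional filter, the datum of $\omega_J$, and the output for the open block.

To verify (4), take $x_0,\dots,x_t$, and let $r_j$ be their total misfit on the closed block $j$. The endpoints of this block have misfit $\lesssim r_j$ for $(c_j^-,c_j^+)$. By the left inequality in (7), there is an intermediate point $z_j\in W_j$ for which the misfits for $\alpha_j$ and $\omega_j$ are both $\lesssim r_j$.

The sequence $z_1,\dots,z_J$ therefore has misfit $\lesssim\bigoplus_j(r_{j-1}+r_j)\le2r$ for the data passed down. By induction and Lemma 6.3, the pair $(x_0,x_t)$ has misfit $\lesssim r$ for the datum $\hat c_t$ and the stage

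$$\alpha_1*\omega_1*\cdots*\alpha_J*\omega_J*\rho_{\mathrm{open}},$$

where $\rho_{\mathrm{open}}$ is the product of the open block. By (7) and homogeneity of the product, $M$ times this stage dominates $\rho_1*\cdots*\rho_t$, whatever the value of $J$. This proves (4).

All operations on data are linear, and all decisions depend only on the stages. Besides the lower-dimensional filter, we store $c_1^-$, $c_J^+$, and $3n$ states for the open block. The order is at most $\sum_{k\le n}5k$. ∎

We can now complete the proof that statement 1 implies statement 3.

*Proof.* Write $A_t,B_t,G_t$ for the coefficients at $u_t$, and put

$$\rho_t(x,x')=\min\{|d|\oplus|G_tx'|:\ x'=A_tx+B_td\},$$

with $\min\emptyset=\infty$. Choose $(\bar x,\bar d)$, linearly in $\tilde w_t$, to minimize $|\bar d|^2+|\tilde w_t-G_t(A_t\bar x+B_t\bar d)|^2$. Let $c_t=(\bar x,A_t\bar x+B_t\bar d)$.

Orthogonal projections do not increase distances, so the true trajectory satisfies

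$$|d_t-\bar d|^2+|G_t(x_t-A_t\bar x-B_t\bar d)|^2\le|d_t|^2+|e_t|^2.$$

Its misfit at step $t$ is therefore at most $2(|d_t|\oplus|e_t|)$, and its total misfit is at most $4\|(d,e)\|_t$.

Run the filter of Proposition 6.2 on these stages and data. Its order is at most $5n^2$. At time $t$, consider the stage $\rho_0(0,x)=|x|/R_t$ from $\{0\}$ to $\mathbb R^n$, with $R_t$ as in Lemma 5.1. Merge its zero datum with $\hat c_t$. The result $(0,\hat x_t)$ is linear in the state of the filter, and

$$(\rho_0*\cdots*\rho_t)(0,x_t-\hat x_t)\le q:=C_n\max\{|x_0|/R_t,\ \|(d,e)\|_t\}.$$

This says that $x_t-\hat x_t$ is the endpoint of a trajectory $x'$ of (1), with the same input, for which $|x'_0|/R_t\le q$ and $\|(d',w')\|_t\le q$. By (3), $|y_t-H\hat x_t|\le\gamma(1)q$. Hence $\hat y_t=H\hat x_t$, with $\hat x_0=0$, is a linear observer. ∎

### 6.2 Necessity

For finite sequences $\xi$ and $c$, let $\xi\otimes c$ be the list of all products $\xi_kc_l$. If $\|\xi\|_{\mathcal D}^*=1$, define symmetric norms

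$$U(c)=\|\xi\otimes c\|_{\mathcal D}^*,\qquad V(c)=\|c\|_{\mathcal E}^*. \tag{10}$$

Both equal one on $(1,0,0,\dots)$. Extending the functional $\xi\otimes c\mapsto\langle c,\delta\rangle$ by the Hahn–Banach theorem shows that, for every finite sequence $\delta$, there are sequences $d^1,d^2,\dots$ with

$$\langle\xi,d^l\rangle=\delta_l\ \text{ for all }l,\qquad\|(d^1,d^2,\dots)\|_{\mathcal D}\le U^*(\delta). \tag{11}$$

**Lemma 6.8** Suppose statement 1 of Theorem 1 fails. Then for every $K>1$ there are $\xi$ and $c\ne0$ such that $U(c)/V(c)\notin[1/K,K]$.

*Proof.* Suppose not, and write $\|\cdot\|$ for $\|\cdot\|^*_{\mathcal D}$. Taking $\xi=(1)$ shows that $\|\cdot\|$ and $V$ are equivalent. It follows that

$$K^{-2}\|\xi\|\|c\|\le\|\xi\otimes c\|\le K^2\|\xi\|\|c\|$$

for all $\xi,c$. In particular,

$$K^{-2}\|c\|\le\|c^{\otimes k}\|^{1/k}\le K^2\|c\|. \tag{12}$$

Let $\varphi(T)\in[1,T]$ be the norm of a sequence of $T$ ones. The sequence $\log_2\varphi(2^k)$ is additive in $k$ up to a bounded error. It therefore stays within bounded distance of $k/q$ for some $q\in[1,\infty]$. By monotonicity, $\varphi(T)$ is comparable to $T^{1/q}$.

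If $c$ has $T$ entries, then $c^{\otimes k}$ splits into at most $(k+1)^T$ disjoint pieces, each of constant modulus. Any symmetric norm of $c^{\otimes k}$ lies between the largest norm of a piece and $(k+1)^T$ times that number. On the pieces, $\|\cdot\|$ is uniformly comparable to the $\ell^q$ norm. Hence $\|c^{\otimes k}\|^{1/k}\to\|c\|_q$.

By (12), both dual norms are equivalent to $\ell^q$. By duality statement 1 holds, a contradiction. ∎

**Lemma 6.9** Let $U_1,U_2$ be symmetric norms. Suppose that $U_1\le U_2$ at $(1,0,0,\dots)$ and that $U_1\ge U_2$ at some nonzero sequence. Then there are nonnegative sequences $c,\delta$ of the same finite length with

$$\langle c,\delta\rangle=1,\qquad U_1(c),\,U_2(c)\le1,\qquad U_1^*(\delta),\,U_2^*(\delta)\le2.$$

*Proof.* Let $T$ be the least length of a nonzero sequence $c$ with $U_1(c)\ge U_2(c)$. Take $c\ge0$ and $U_1(c)=1$.

We have $U_1\le2U_2$ on $\mathbb R^T$. For $T=1$ this follows from the hypothesis. For $T>1$, split a vector into two restrictions of smaller support and use minimality and monotonicity.

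Choose $\delta\ge0$ in $\mathbb R^T$ with $U_1^*(\delta)=\langle c,\delta\rangle=1$. Then $U_2^*(\delta)\le2$. ∎

We now assume that statement 1 fails and prove the last assertion of Theorem 1. This also shows that statement 2 fails.

*Proof.* Let the state be $(y,v,v',z)\in\mathbb R^4$, with the first coordinate as the error. Let $d$ and $w$ be scalar, and let the input be the triple $(A,B,G)$ itself. Declare an input admissible if all its trajectories satisfy

$$|y_t|\le\|(d,w)\|_t\qquad\forall t\ge1. \tag{13}$$

This system is MES, with $\beta(s,t)=se^{-t}$ and $\gamma(s)=s$.

Suppose it has a linear or continuous observer of order $N$. Put $m=N+1$, and let $L>1$ be arbitrary. We will construct two experiments, each with an admissible input, $x_0=0$ and $\|(d,e)\|_t\le1$. At their final time the observer states will be equal, while the errors will differ by at least $L/(15m^3)$. By (2) this gives $L/(15m^3)\le2\hat\gamma(1)$, which is false for large $L$.

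*Step 1: constants.* Apply Lemma 6.8 with $K=L^{2m}$, and fix the resulting $\xi$, $U$ and $V$. For $i=1,\dots,m$, put $(a_i,b_i)=(L^{-i},L^i)$ if $U/V$ exceeds $K$ somewhere, and $(a_i,b_i)=(L^i,L^{-i})$ otherwise. In either case,

$$j\ne i\quad\Longrightarrow\quad a_j\ge La_i\ \text{ or }\ b_j\ge Lb_i. \tag{14}$$

Lemma 6.9 applies to $a_iU$ and $b_iV$, in one order or the other. It gives nonnegative sequences $c^i,\delta^i$ of length $T_i$ with

$$\begin{gathered}\langle c^i,\delta^i\rangle=1,\qquad a_iU(c^i)\le1,\qquad b_iV(c^i)\le1,\\ U^*(\delta^i)\le2a_i,\qquad\|\delta^i\|_{\mathcal E}\le2b_i.\end{gathered} \tag{15}$$

Put $\Lambda=L\sum_{i,l}(c^i_l+\delta^i_l)$.

*Step 2: inputs.* We describe inputs by assignments, each of which takes one time step. Each occurrence of $d$ means the disturbance at that step. Coordinates not mentioned are unchanged, and $G=0$ unless a measurement is specified.

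To *read* $v$ with parameters $(a,b)$, set $z:=v$, then set $z:=z+a\xi_kd$ for each $k$ in turn, and then measure $z/b$. The *value* of the reading is

$$b\tilde w=v+a\langle\xi,d\rangle+be, \tag{16}$$

where $d$ lists the disturbances used in the reading. Readings of $v'$ are defined in the same way.

Let $\tau\in[-1,1]^m$, put $\tau_j^\pm=\max\{\pm\tau_j,0\}$, and let $\theta\ge0$. A *round* has four parts.

- (i) Set $v:=\Lambda d$, and then $v':=\Lambda d$.
- (ii) For $j=1,\dots,m$, read $v$ with parameters $L^{\tau_j^+}(a_j,b_j)$, and read $v'$ with parameters $L^{\tau_j^-}(a_j,b_j)$.
- (iii) Measure $\Lambda(v-v')$.
- (iv) Set $y:=y+\theta v$.

A *short round* has $\tau=0$ and omits everything involving $v'$, including part (iii).

After part (ii), each round will be assigned a *class* $i\in\{1,\dots,m\}$. In the $l$-th round of class $i$ we use the weight and amplitude

$$\theta=\frac{c^i_l}{3m},\qquad\Delta=\frac{L\delta^i_l}{5m^2}.$$

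An experiment begins with one step in which $A=B=G=0$. It continues with rounds until some class $i$ has been used $T_i$ times, which takes finitely many rounds. That is the final time, and the input is zero afterwards. By (15), at the final time

$$\sum_{\text{rounds}}\theta\Delta\ge\frac{L}{15m^3}. \tag{17}$$

*Step 3: admissibility.* Consider any trajectory under such an input. In a round of class $i$, one of $v,v'$ is read with parameters exactly $(a_i,b_i)$. Hence

$$v=b_iw-a_i\langle\xi,d\rangle+w'/\Lambda.$$

Here $w$ and $d$ belong to that reading, and $w'$ is either zero or the measurement in part (iii).

By (10), (15) and the choice of $\Lambda$, the completed rounds of class $i$ contribute to $|y_t|$ at most

$$\frac1{3m}\Big(b_iV(c^i)+a_iU(c^i)+\frac1\Lambda\sum_lc^i_l\Big)\|(d,w)\|_t\le\frac1m\|(d,w)\|_t.$$

Summing over the classes proves (13), whatever the choices of $\tau$ and of the classes.

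*Step 4: the noise required.* Suppose that in each round we load one of $v,v'$ with $\pm\Delta$ and the other, if present, with zero. Suppose also that we wish to shift the value of each reading of the loaded coordinate by a prescribed amount, of modulus at most $2\Delta$. Assume that in each round of class $i$, the $i$-th such reading is either unshifted or has parameters $L(a_i,b_i)$. We claim that this can be done with $\|(d,e)\|_t\le1$.

Fix $i$ and $j$, and consider the $j$-th readings to be shifted in rounds of class $i$. By (14) and our assumption, either all their parameters satisfy $a\ge La_i$, or all satisfy $b\ge Lb_i$.

In the second case, produce the shifts with $e$ in (16). The $l$-th value needed has modulus at most $2\delta^i_l/(5m^2b_i)$. By (15), these values have $\mathcal E$-norm at most $4/(5m^2)$.

In the first case, produce them with $d$. The $l$-th value of $\langle\xi,d\rangle$ needed has modulus at most $2\delta^i_l/(5m^2a_i)$. By (11) and (15), disturbances of $\mathcal D$-norm at most $4/(5m^2)$ achieve these values.

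Different pairs $(i,j)$ use disjoint time steps. Together they contribute at most $4/5$ to either norm. Loading contributes at most $\sum\Delta/\Lambda\le1/5$. Setting all other noise to zero proves the claim.

*Step 5: linear observers.* Use short rounds, and suppose inductively that $\zeta=0$ at the start of a round. The inputs through the end of part (ii) are already determined, and hence so are the observer's gains. With all other measurements zero, the observer state after part (ii) is a linear function of the $m$ values (16).

Since $m>N$, this function has a nonzero null vector $h$. Choose $i$ and scale $h$ so that $h_i=1=\max_j|h_j|$. Assign the round to class $i$. Load $v=\Delta$, and shift the $j$-th reading to the value $\Delta h_j$. The $i$-th reading is unshifted, and the others are shifted by at most $2\Delta$, so Step 4 applies. The observer state is zero after part (ii), and hence at the end of the round.

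This defines the first experiment. Its final error is the sum in (17). The second experiment is the zero trajectory under the same input, without noise. Both end with $\zeta=0$, as required.

*Step 6: continuous observers.* Use full rounds, and suppose inductively that the two experiments have the same observer state at the start of a round. Let $\tilde w=0$ throughout parts (i) and (ii). The observer state after part (ii) is then a continuous function of $\tau$.

By the Borsuk–Ulam theorem, this function takes the same value at two points $\pm\tau$ of the boundary of $[-1,1]^m$. Choose the sign and an index $i$ so that $\tau_i=1$. Assign the round to class $i$ in both experiments.

The first experiment uses $\tau$ and loads $(v,v')=(\Delta,0)$. The second uses $-\tau$ and loads $(v,v')=(0,-\Delta)$. In each, shift all readings of the loaded coordinate to zero. Its $i$-th reading has parameters $L(a_i,b_i)$, so Step 4 applies.

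Both experiments measure $\Lambda\Delta$ in part (iii), and both use the same $\theta$ in part (iv). Their observer states therefore agree at the end of the round. The error has increased by $\theta\Delta$ in the first experiment and is unchanged in the second. By (17), the final errors differ by at least $L/(15m^3)$. ∎

**Remark 6.10** A fixed finite preview of the input does not help a linear observer. Insert that many idle steps after part (ii) of each short round. The gains used during the readings are then determined before $\theta$ is chosen, and the proof is unchanged.

## 7 Discussion

For the systems (1), MES always expresses that the measurement contains enough information to reconstruct the error. Theorem 1 identifies the symmetric norms for which this information can always be kept in finitely many linear states. The property of $\ell^p$ used in Section 6.1 is that the norm of a signal can be computed from the norms of its pieces. Section 6.2 shows that, up to equivalence, this property cannot be dispensed with. The supremum norm chosen in [12] has it, as does the energy norm of least squares estimation, but their combination does not.

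Several questions remain. The order of a linear observer counts the states that carry measurements, and we have not bounded the cost of computing the gains. The gains constructed here depend discontinuously on the input, so the existence of continuous observers for $p\ne2$ is not settled. The counterexample restricts the admissible inputs, and we do not know whether there is one that is MES under arbitrary switching. Finally, it would be desirable to have the corresponding classification in the continuous-time setting of [12].
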